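# The Time and Energy Needed for Global Linear Computations with Local Interaction Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-varying weights on a connected, undirected network with self-loops can compute every linear transformation $T$ of positive determinant. This paper asks what the computation costs. For $n$ nodes, diameter $D$, and weight matrices of spectral norm at most one, the least time is $\log\max(\|T\|,\|T^{-1}\|)+O(D\log n)$, however sparse the network and however narrow its bottlenecks. On every network, some rotation needs time at least $D/e$. The worst-case control energy over rotations is determined up to a polylogarithmic factor on every network. Both worst-case costs are determined up to constants on lattices of fixed dimension, stars, hypercubes, and bounded-degree networks of logarithmic diameter. The fast rules assume noise-free dynamics and rely on transient amplification. On regular expanders of fixed degree and spectral gap, limiting the transient gain to $\Gamma$, with $n\le\Gamma\le n^{\log n}$, makes the worst-case time $n\exp(-\Theta(\sqrt{\log\Gamma}))$.

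## I. Introduction

The agents in a distributed system communicate only with their neighbors, yet they are often asked for results that depend on the whole network. Costello and Egerstedt [1] identified the linear results that are within reach. If the node states obey $\dot x=W(t)x$, where $W(t)$ has the sparsity pattern of a connected graph, then $x(t_f)=Tx(0)$ can be arranged for all $x(0)$ precisely when $\det T>0$. They also posed the problem of finding the weights of least energy, and treated it numerically on networks of four and five nodes.

Their criterion is the same for all connected graphs, so it cannot tell a good network from a bad one. We therefore take up two questions: *How long does a global computation take when the weights are bounded? Which features of the network determine its energy?*

A natural guess is that the time is at least linear in $n$ on a sparse network. The matrix $T$ has $n^2$ entries, only $O(n)$ weights are available at any instant, and half of the data may have to cross a single edge. This guess turns out to be wrong. Every rotation can be computed exactly in time $O(D\log n)$, where $D$ is the diameter (Theorem 1). The logarithm can be removed on lattices of fixed dimension (Theorem 2), but not on expanders, hypercubes or stars (Theorem 3). The same theorems give the corresponding bounds on energy. The guess becomes essentially correct on bounded-degree networks if signals may only be amplified by a factor polynomial in $n$, and Theorem 4 gives the trade-off between amplification and time.

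Several lines of work are related. In [2], the diameter is linked to the degree of nonholonomy of the system, which is an infinitesimal quantity. Reachability and stabilization under directed sparsity patterns are studied in [3]. In discrete time, $n$ steps compute almost every complex matrix on a Hamiltonian digraph [4], and $n$ layers of two-node operations compute every unitary matrix on a path [5]. Permutations can be routed faster on well-connected graphs [6], but they are sensitive to bottlenecks: with unitary linear dynamics and bounded couplings, routing on a star takes time $\Theta(\sqrt n)$ [7]. With amplification, we compute every rotation on a star in time $O(\log n)$. We know of no earlier bound that is sublinear in $n$ for arbitrary rotations on a sparse network.

The use of local scalings to strengthen a weak coupling is not new. It underlies Hamiltonian amplification [8] and the exponential distortion of unipotent subgroups [9]. What we show is that a bounded number of such scalings suffices for a whole computation, and that the resulting cost is optimal on large classes of networks.

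Section II defines the costs, and Section III estimates them on arbitrary networks. Section IV finds their exact orders on the classes named above. Section V treats limited amplification, and Section VI returns to the two examples of [1].

## II. Problem Definition

Let $G=(V,E)$ be a connected, undirected graph with $n\ge2$ nodes and a self-loop at each node. Self-loops are ignored when we speak of degrees and adjacency matrices. Let $d(i,j)$ be the graph distance and $D$ the diameter. We write $W\in\mathrm{sparse}(G)$ if $W_{ij}=0$ for all $(i,j)\notin E$.

A *rule* is a piecewise continuous map $W:[0,t_f]\to\mathrm{sparse}(G)$. It *computes* $T$ if the state transition matrix of $\dot x=W(t)x$ satisfies $\Phi(t_f,0)=T$. As in [1], rules are designed centrally and executed locally, without noise.

The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The vector $\sigma(T)$ lists the singular values in decreasing order, and $\mathbb I_{ij}$ is the matrix whose only nonzero entry is a one in position $(i,j)$. Positive constants $c,C$ are absolute unless we say otherwise, and $\asymp$ means equality up to constant factors.

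**Problem 1 [Minimum Time].** *Minimize $t_f$ over the rules that compute $T$ and satisfy $\|W(t)\|\le1$.*

**Problem 2 [Minimum Energy].** *For fixed $t_f$, minimize $\frac12\int_0^{t_f}\|W\|_F^2\,dt$ over the rules that compute $T$.*

The second problem is Problem 2 of [1]. Taking infima over the rules that compute $T$, define
$$\tau(T)=\inf\int\|W\|\,dt,\qquad \ell(T)=\inf\int\|W\|_F\,dt .$$
By reparametrizing time and using the Cauchy–Schwarz inequality, the optimal values of the two problems are $\tau(T)$ and $\ell(T)^2/(2t_f)$. Both $\tau$ and $\ell$ are subadditive under products and invariant under inversion, and $\tau\le\ell\le\sqrt n\,\tau$. We let
$$\tau(G)=\sup_{Q\in SO(n)}\tau(Q),\qquad \ell(G)=\sup_{Q\in SO(n)}\ell(Q).$$

The energy will be described by
$$M(G)=\frac1n\sum_{i,j}d(i,j)^2,\qquad S(G)=\max_f\frac1n\sum_{i,j}(f_i-f_j)^2,$$
where $f$ ranges over the 1-Lipschitz functions on $V$. The number $S(G)/(2n)$ is the spread constant of [10]. Bourgain's embedding theorem [11] provides a random 1-Lipschitz $f$ with $\mathbb E|f_i-f_j|\ge c\,d(i,j)/\log n$ for all $i,j$. Hence
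$$S(G)\le M(G)\le C\,S(G)\log^2n. \tag{1}$$

Finally, consider the Peano–Baker series $\Phi(t_f,0)=\sum_k\Phi_k$, where $\Phi_k$ is the time-ordered integral of $k$ factors $W$. The entry $(\Phi_k)_{ij}$ vanishes when $d(i,j)>k$, and
$$\|\Phi_k\|\le\frac1{k!}\Big(\int\|W\|\Big)^k,\qquad \|\Phi_k\|_*\le\frac1{k!}\Big(\int\|W\|_F\Big)^k. \tag{2}$$
The second estimate holds for $k\ge2$, because $\|AB\|_*\le\|A\|_F\|B\|_F$.

## III. On the Cost of Solutions

We begin with two obstructions to a cheap computation. The first is that stretching takes effort, even without a sparsity constraint.

**Lemma 1.** *If $T=\Phi(t_f,0)$ for a piecewise continuous $W$, sparse or not, then $\|\log\sigma(T)\|_p\le\int\|\sigma(W)\|_p\,dt$ for $1\le p\le\infty$.*

*Proof.* By Horn's inequalities [12], $\log\sigma(AB)$ is majorized by $\log\sigma(A)+\log\sigma(B)$. So $\|\log\sigma(\cdot)\|_p$ is subadditive. For small $A$, the vector $\log\sigma(I+A)$ consists of the eigenvalues of $(A+A^T)/2$, up to $O(\|A\|^2)$. Its $p$-norm is thus at most $\|\sigma(A)\|_p+O(\|A\|^2)$. Sum over a partition of $[0,t_f]$ and refine the partition. ∎

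The second obstruction is that information travels at finite speed. The arguments are of the Lieb–Robinson and Combes–Thomas type [13].

**Lemma 2.** *If $|T_{ij}|=1$, then $\tau(T)\ge d(i,j)/e$. Moreover, $\tau(G)\ge D/e$ and $\ell(G)\ge\sqrt{S(G)}/e$.*

*Proof.* Let $W$ compute $T$, and put $h=\int\|W\|$. By (2),
$$1\le\sum_{k\ge d(i,j)}h^k/k!\le e^{eh-d(i,j)},$$
which is the first claim. Every permutation $\pi$ underlies a signed permutation matrix $Q_\pi\in SO(n)$, so $\tau(G)\ge D/e$.

Next let $f$ be 1-Lipschitz and $F=\mathrm{diag}(f)$. If $W$ computes $Q_\pi$, then $e^FWe^{-F}$ computes $e^FQ_\pi e^{-F}$, whose singular values are $e^{f_{\pi(i)}-f_i}$. Since $\|e^FWe^{-F}\|_F\le e\|W\|_F$, Lemma 1 gives
$$e^2\ell(Q_\pi)^2\ge\sum_i(f_{\pi(i)}-f_i)^2 .$$
Average over $\pi$ and maximize over $f$. ∎

Our main result is that, up to logarithms, there is no other obstruction in the worst case.

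> **Theorem 1.** *For every connected $G$,*
> $$D/e\le\tau(G)\le CD\log n,$$
> $$\sqrt{S(G)}/e\le\ell(G)\le C\sqrt{M(G)}\log n\le C'\sqrt{S(G)}\log^2n .$$
> *Moreover, every $T$ with $\det T>0$ satisfies*
> $$0\le\tau(T)-\|\log\sigma(T)\|_\infty\le2\tau(G),\qquad 0\le\ell(T)-\|\log\sigma(T)\|_2\le2\ell(G).$$

The proof requires three supporting results. Call $I+B$ a *unit shear* if $\|B\|\le1$ and there are disjoint sets $A_1,A_2\subset V$ such that $B$ is supported on $A_1\times A_2$. A shear may involve on the order of $n^2$ transfers between distant nodes. We perform them one at a time, so weakly that together they take one unit of time. The nodes make up for the weakness by scaling their own states, which they can all do at once.

**Lemma 3.** *Let $I+B$ be a unit shear. Let $\rho\in[0,\infty)^n$ satisfy $d(i,j)\le\rho_i+\rho_j$ whenever $B_{ij}\neq0$. Then*
$$\tau(I+B)\le1+10\|\rho\|_\infty\log n,\qquad \ell(I+B)\le1+10\|\rho\|_2\log n .$$

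*Proof.* Put $\delta=1/(4n^3)$. We first compute $I+\gamma\mathbb I_{ij}$, where $d=d(i,j)\ge1$ and $|\gamma|\le\delta^d$, by a device familiar from nearest-neighbor reversible circuits.

Let $j=v_0,\dots,v_d=i$ be a shortest path. Set $a_1=\gamma\delta^{1-d}$ and $a_2=\dots=a_d=\delta$. Step $k$ adds $a_kx_{v_{k-1}}$ to $x_{v_k}$. It equals $\exp(a_k\mathbb I_{v_kv_{k-1}})$, so it costs at most $\delta$ in both $\tau$ and $\ell$.

For $s=1,2$, let $P_s$ perform steps $s,\dots,d$ and then undo steps $d-1,\dots,s$, in that order. If $d=1$, let $P_2=I$. Then $P_s$ changes only $x_i$, to which it adds
$$\sum_{k=s}^d a_ka_{k+1}\cdots a_d\,x_{v_{k-1}} .$$
Hence $P_1P_2^{-1}=I+\gamma\mathbb I_{ij}$, at a cost of at most $4n\delta$.

Now let $H$ be diagonal, with entries $\delta^{\rho_i}$ on $A_1$, $\delta^{-\rho_j}$ on $A_2$, and $1$ elsewhere. The matrix $B'=HBH^{-1}$ satisfies $|B'_{ij}|\le\delta^{d(i,j)}$. Since $A_1$ and $A_2$ are disjoint,
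$$I+B'=\prod_{(i,j)\in A_1\times A_2}(I+B'_{ij}\mathbb I_{ij}),$$
and this product costs at most $4n^3\delta=1$. Finally, $I+B=H^{-1}(I+B')H$. The matrices $H^{\pm1}$ are computed by the constant diagonal rules $\pm\log H$, and $\log(1/\delta)\le5\log n$. ∎

It remains to reduce rotations to boundedly many shears. A *rotation on $A\subset V$* is an element of $SO(n)$ that acts only on the coordinates in $A$. The next lemma is a block form of parallel Givens elimination.

**Lemma 4.** *Partition $V$ into $q\ge2$ groups. Every $Q\in SO(n)$ is a product of at most $\binom q2+1$ rotations, each on a union of at most two groups. The product can be arranged in at most $2q$ consecutive layers, with disjoint supports within each layer.*

*Proof.* For $a<b$, step $(a,b)$ multiplies the current matrix on the left by a rotation on groups $a$ and $b$. We choose this rotation to make block $(b,a)$ zero and block $(a,a)$ upper triangular with nonnegative diagonal. The QR factorization provides an orthogonal matrix that does this. If its determinant is $-1$, we negate one of its rows in group $b$.

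Perform the steps in order of increasing $a+b$. Steps with the same sum use disjoint groups. When step $(a,b)$ is performed, block rows $a$ and $b$ both vanish in the block columns before $a$, so no zero block created earlier is destroyed. The final matrix is orthogonal and block upper triangular, hence block diagonal. Its first $q-1$ blocks are triangular with nonnegative diagonal, so they are identities. It is therefore a rotation on the last group. ∎

**Lemma 5.** *If $n\ge4$, every $Q\in SO(n)$ is a product of at most $400$ unit shears.*

*Proof.* Apply Lemma 4 with at most seven groups, each of size at most $\lfloor n/4\rfloor$. This gives at most 22 rotations. Each is a rotation $R$ on a set $A$ with $|A|\le n/2$. Choose a disjoint set $A'$ of the same size, and use block notation on $A\cup A'$. For orthogonal $U$,
$$w(U):=\begin{bmatrix}I&U\\0&I\end{bmatrix}\begin{bmatrix}I&0\\-U^T&I\end{bmatrix}\begin{bmatrix}I&U\\0&I\end{bmatrix}=\begin{bmatrix}0&U\\-U^T&0\end{bmatrix}. \tag{3}$$
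Thus $h(U):=w(U)w(-I)=\mathrm{diag}(U,U^{-1})$ is a product of six unit shears. This is Whitehead's identity.

The normal form of a rotation gives orthogonal $U$ and $J$ with $R=U^2$ and $JU^{-1}J^{-1}=U$: halve each angle, and reflect each plane. Then
$$h(U)\,h(J)\,h(U^{-1}J^{-1})=\mathrm{diag}(R,I).$$
In total, at most $22\cdot18$ shears are used. ∎

*Proof of Theorem 1.* The lower bounds are Lemmas 1 and 2. If $n\le3$, Euler angles express every rotation through at most three rotations on edges, so the costs are bounded. If $n\ge4$, choose a node $o$ with $\sum_id(i,o)^2\le M(G)$, and put $\rho_i=d(i,o)$. This $\rho$ is admissible for every unit shear. Lemmas 3 and 5, together with (1), give the upper bounds on $\tau(G)$ and $\ell(G)$.

If $\det T>0$, its singular value decomposition $T=Q_1\Sigma Q_2$ can be chosen with $Q_1,Q_2\in SO(n)$. The diagonal rule $\log\Sigma$ computes $\Sigma$, and subadditivity completes the proof. ∎

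In these rules, each row and each column of $W(t)$ has at most one nonzero entry. The upper bound on time therefore also holds if every node must keep the sums of the absolute values of its incoming and of its outgoing weights at most one.

## IV. Exact Orders of Growth

Theorem 1 leaves a logarithmic gap. We now show that both of its ends occur.

### A. Lattices

**Theorem 2.** *Let $G$ be the lattice $\{1,\dots,b\}^\nu$, with $b\ge2$ and $n=b^\nu$. Then $\tau(G)\asymp b$ and $\ell(G)\asymp b\sqrt n$, with constants depending only on $\nu$.*

*Proof.* Constants in this proof depend on $\nu$. We have $D=\nu(b-1)$, and a coordinate function shows that $S(G)\ge n(b^2-1)/6$. By Lemmas 2 and 5, it suffices to show that $\tau(I+B)\le Cb$ for every unit shear. We will construct a loop of cost $O(b)$ whose small diagonal perturbations reach a neighborhood of $I$ of radius $e^{-O(b)}$.

*Step 1: one dimension.* Let $N$ be the $b\times b$ shift, $Ne_j=e_{j+1}$. The map $Y\mapsto YN-NY$ sends each subdiagonal to the next by taking forward differences. So, for diagonal $\Lambda$, the matrix $e^{-sN}\Lambda e^{sN}$ is a polynomial in $s$ of degree less than $b$. Its $r$th derivative at zero is supported on the $r$th subdiagonal, where it lists the $r$th differences of $\Lambda$.

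We can make this derivative equal to $\mathbb I_{j+r,j}$. For $r=0$, take $\Lambda=\mathbb I_{jj}$. For $r\ge1$, take $\Lambda_{ii}=\binom{i-j-1}{r-1}$ when $i>j$, and $\Lambda_{ii}=0$ otherwise. In both cases $\|\Lambda\|\le2^b$.

We recover the derivative by interpolating on a finite Cantor set. Let $k=2^q\in[b,2b)$, let $\theta=2^{-\nu-1}$, and put
$$K=\Big\{b\sum_{j=1}^q\epsilon_j\theta^j:\epsilon_j\in\{0,1\}\Big\}\subset[0,b].$$
Two points that first differ in digit $j$ are at a distance between $b\theta^j/2$ and $2b\theta^j$. Each $x\in K$ has $2^{q-j}$ such partners, so
$$\prod_{y\in K\setminus\{x\}}|x-y|\ge(b/2)^{k-1}\theta^{2k}.$$
The Lagrange basis polynomials $p_x$ of $K$ are therefore bounded by $(4/\theta^2)^k$ on the complex circle $|s|=b$. Since $r!\le b^r$ for $r<b$, Cauchy's estimate gives $|p_x^{(r)}(0)|\le e^{Cb}$. Thus
$$\mathbb I_{j+r,j}=\sum_{x\in K}e^{-xN}\big(p_x^{(r)}(0)\Lambda\big)e^{xN}, \tag{4}$$
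where the diagonal matrices in parentheses have total norm at most $e^{Cb}$. Reversing the order of the nodes gives the same identity above the diagonal, with $N^T$ in place of $N$.

*Step 2: a short loop.* Choose $N_a\in\{N,N^T\}$ for each axis $a$. For $x\in K^\nu$, put
$$Z(x)=e^{x_1N_1}\otimes\dots\otimes e^{x_\nu N_\nu}.$$
The shifts along different axes commute, lie in $\mathrm{sparse}(G)$, and have norm one. Hence $\tau(Z(y)Z(x)^{-1})\le\|x-y\|_1$.

Regard a point of $K^\nu$ as a word of $q$ digits from $\{0,1\}^\nu$, and visit the points in lexicographic order. At most $2^{\nu j}$ consecutive pairs first differ in digit $j$. The tour starts at the origin and has length at most
$$\sum_j2^{\nu j}\cdot2\nu b\theta^j\le2\nu b.$$
Returning to the origin adds at most $\nu b$. Concatenating these tours for the $2^\nu$ choices of the $N_a$ gives matrices $Z_1,\dots,Z_u$, with $\|Z_j^{\pm1}\|\le e^{\nu b}$, that are visited by a loop of cost at most $Cb$ based at $I$.

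Every index matrix of the lattice is a tensor product of one-dimensional ones. Taking tensor products of (4) and extending linearly, we obtain linear maps $\Lambda_j$ into the diagonal matrices such that every $n\times n$ matrix $Y$ satisfies
$$Y=\sum_jY_j,\qquad Y_j=Z_j^{-1}\Lambda_j(Y)Z_j .$$
Both $\sum_j\|\Lambda_j(Y)\|$ and $\sum_j\|Y_j\|$ are at most $R\|Y\|$, where $R=e^{Cb}$.

*Step 3: exactness.* Follow the loop, pausing at each $Z_j$ to apply $e^{\Lambda_j(Y)}$. This computes $\Psi(Y)=e^{Y_u}\cdots e^{Y_1}$. If $R\|Y\|\le1$, the cost is at most $Cb+1$, and expanding the product gives
$$\|\Psi(Y)-I-Y\|\le R^2\|Y\|^2 .$$
Put $\eta=1/(4R^2)$. The continuous map $Y\mapsto\eta B-(\Psi(Y)-I-Y)$ sends the ball $\|Y\|\le2\eta$ into itself. By Brouwer's theorem it has a fixed point, at which $\Psi(Y)=I+\eta B$.

Finally, $I+B=H^{-1}(I+\eta B)H$, where the diagonal matrix $H$ equals $\eta$ on $A_1$ and $1$ elsewhere. This adds $2\log(1/\eta)\le Cb$ to the cost. ∎

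### B. Networks with Small Neighborhoods

Let $P(r)$ be the number of ordered pairs $(i,j)$ with $d(i,j)\le r$.

**Theorem 3.** *If $r\ge1$ is an integer and $P(r)\le n^{7/5}$, then*
$$\ell(G)\ge c\,r\sqrt n\log n,\qquad\text{and hence}\qquad\tau(G)\ge c\,r\log n .$$

The proof is a counting argument: cheap rules have short approximate descriptions, whereas rotations do not. We use the standard fact that a ball of radius $R$ in a $p$-dimensional normed space contains an $\varepsilon$-net of at most $(1+2R/\varepsilon)^p$ points. The first lemma says that rotations remain hard to describe when errors of low rank are forgiven.

**Lemma 6.** *Let $m=\lfloor n/2\rfloor$, $0\le k\le m/4$ and $0<\varepsilon\le1$. Suppose that $SO(n)$ is partitioned into $\mathcal N$ classes, and that $\sigma_{k+1}(Q-Q')\le\varepsilon$ whenever $Q$ and $Q'$ lie in the same class. Then $\mathcal N\ge(64\varepsilon)^{-m^2/2}$.*

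*Proof.* Every $m\times m$ matrix of norm at most one is the upper left block of an element of $SO(n)$. To see this, take its singular value decomposition and complete each singular value to a planar rotation.

Fix a member of a class. The upper left block of any other member differs from its block by $U_1U_2^T$ plus a matrix of norm at most $\varepsilon$. Here $U_1,U_2$ are $m\times k$, with $\|U_1\|\le2$ and $\|U_2\|\le1$. Taking $\varepsilon$-nets for $U_1$ and $U_2$, we cover the blocks of the class by at most $(15/\varepsilon^2)^{mk}\le(4/\varepsilon)^{m^2/2}$ balls of radius $4\varepsilon$. All these balls together cover the unit ball. Comparing volumes gives
$$\mathcal N(4/\varepsilon)^{m^2/2}(4\varepsilon)^{m^2}\ge1,$$
as claimed. ∎

The difficulty in describing a rule of moderate energy is that it may amplify errors enormously. The next lemma shows that it can do so in only a few directions, and that these directions can be chosen once for the entire time interval.

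**Lemma 7.** *Let $\int\|W\|_F\le L$ and $1\le k<n$. There are orthogonal projections $\Pi,\Pi'$ of rank $n-k$ such that, for all $t$,*
$$\|\Phi(t,0)\Pi\|\le e^{\sqrt nL/k},\qquad\|\Pi'\Phi(t_f,t)\|\le e^{\sqrt nL/k}.$$

*Proof.* Let $X(t)=\Phi(t,0)$, let $|W+W^T|$ be the matrix absolute value, and put
$$A(t)=I+\int_0^tX^T|W+W^T|X\,ds .$$
Since $\frac d{dt}X^TX=X^T(W+W^T)X$, we have $X(t)^TX(t)\preceq A(t)\preceq A(t_f)$. In particular, $XA^{-1}X^T\preceq I$. Therefore
$$\frac d{dt}\log\det A=\mathrm{tr}\big(XA^{-1}X^T|W+W^T|\big)\le\mathrm{tr}\,|W+W^T|\le2\sqrt n\,\|W\|_F .$$
All eigenvalues of $A(t_f)$ are at least one, so all but the $k$ largest are at most $e^{2\sqrt nL/k}$. Let $\Pi$ project onto the corresponding eigenvectors. To obtain $\Pi'$, apply the same argument to $W(t_f-t)^T$, whose transition matrix from $0$ to $t$ is $\Phi(t_f,t_f-t)^T$. ∎

*Proof of Theorem 3.* The hypothesis forces $r<n$. So for bounded $n$, the claim follows from $\ell(G)\ge\tau(G)\ge1/e$. Let $n$ exceed a sufficiently large absolute constant, and suppose that
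$$\ell(G)<L:=r\sqrt n\,(\log n)/4000 .$$
Put $p=\lceil n^{0.55}\rceil$, $h=L/p$, $k=\lfloor n/36\rfloor$ and $\varepsilon_0=n^{-0.04r}$.

For each $Q\in SO(n)$, fix a rule that computes it with $\int\|W\|_F\le L$. Cut the rule into $p$ pieces with $\int\|W\|_F\le h$ on each, so that $Q=F_p\cdots F_1$. Truncate the Peano–Baker series of each $F_j$ after order $r$. Since $eh/r\le n^{-0.04}/2$, estimate (2) bounds the truncation error in trace norm by
$$\sum_{i>r}(eh/i)^i\le\varepsilon_0 .$$

The truncations lie in the $P(r)$-dimensional space of matrices supported on pairs at distance at most $r$. Their trace norms are at most $ne^h\le ne^r$. That ball has an $\varepsilon_0$-net of at most $n^{3rP(r)}$ points. Assign to $Q$ a list of $p$ net points, each within $\varepsilon_0$ of the corresponding truncation. The number $\mathcal N$ of possible lists satisfies
$$\log\mathcal N\le3rP(r)\,p\log n\le6r\,n^{1.95}\log n. \tag{5}$$

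If $Q$ and $Q'$ receive the same list, then $\|F_j'-F_j\|_*\le4\varepsilon_0$ for every $j$. Moreover,
$$Q'-Q=\sum_jF'_p\cdots F'_{j+1}\,(F'_j-F_j)\,F_{j-1}\cdots F_1. \tag{6}$$
In Lemma 7, take $\Pi$ from the rule for $Q$ and $\Pi'$ from the rule for $Q'$. Since $n/k\le40$, we have $e^{\sqrt nL/k}\le n^{0.01r}$. Hence
$$\|\Pi'(Q'-Q)\Pi\|_*\le4p\,n^{-0.02r}\le k\,n^{-0.02r}.$$
It follows that $\sigma_{k+1}(\Pi'(Q'-Q)\Pi)\le n^{-0.02r}$. Removing the projections changes the matrix by rank at most $2k$, so $\sigma_{3k+1}(Q'-Q)\le n^{-0.02r}$.

As $3k\le\lfloor n/2\rfloor/4$, Lemma 6 now gives $\log\mathcal N\ge c\,rn^2\log n$. This contradicts (5). The bound on time follows from $\ell\le\sqrt n\,\tau$. ∎

**Corollary 1.** *Every connected network of maximum degree at most $\Delta$ has $\tau(G)\ge c_\Delta\log^2n$ and $\ell(G)^2\ge c_\Delta n\log^4n$. The following orders are exact, with constants depending only on the class.*

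| Network | Time $\tau(G)$ | Energy $\ell(G)^2$ |
|---|---|---|
| Lattice of fixed dimension $\nu$ | $n^{1/\nu}$ | $n^{1+2/\nu}$ |
| Bounded degree and $D=O(\log n)$, such as expanders and complete binary trees | $\log^2n$ | $n\log^4n$ |
| Hypercube | $\log^2n$ | $n\log^4n$ |
| Star | $\log n$ | $n\log^2n$ |

*Proof.* The first row is Theorem 2. The other upper bounds follow from Theorem 1 and $\ell\le\sqrt n\,\tau$. For the lower bounds we may assume that $n$ is large, and we apply Theorem 3 as follows.

- With degree at most $\Delta$, we have $P(r)\le n\Delta^{r+1}$. Take $r=\lfloor0.4\log_\Delta n\rfloor-1$.
- On the hypercube, take $r=\lfloor D/20\rfloor$. Then $P(r)=n\sum_{i\le r}\binom Di\le n^{1.3}$.
- On the star, take $r=1$, for which $P(1)=3n-2$. ∎

On bounded-degree expanders, the Poincaré inequality gives $S(G)=O(n)$. Thus lattices attain the lower bounds on $\tau(G)$ and $\ell(G)$ in Theorem 1, and expanders attain all of the upper bounds, up to constants.

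## V. The Role of Amplification

The rules of Section III may scale a state by $n^{O(D)}$, and any noise would be scaled with it. To see whether this is necessary, define the *gain* of a rule as $\max_{s,t}\|\Phi(t,s)\|$. Let $\tau_\Gamma(G)$ be defined like $\tau(G)$, but using only rules of gain at most $\Gamma$.

**Theorem 4.** *Let $\Gamma\ge n$.*

*(a) If $G$ has maximum degree at most $\Delta\ge2$, then $\tau_\Gamma(G)\ge n\exp(-C_\Delta\sqrt{\log\Gamma})$.*

*(b) Fix $\lambda<\Delta$. Suppose that $G$ is $\Delta$-regular and that its nontrivial adjacency eigenvalues have modulus at most $\lambda$. If $n\ge n_0(\Delta,\lambda)$ and $\Gamma\le n^{\log n}$, then $\tau_\Gamma(G)\le n\exp(-c_{\Delta,\lambda}\sqrt{\log\Gamma})$.*

*Proof.* (a) Put
$$r=\lceil\sqrt{\log\Gamma}\rceil,\qquad\varepsilon_0=\Gamma^{-22},\qquad h=\tfrac12\varepsilon_0^{1/r},\qquad p=\Big\lfloor\frac n{100\Delta^{r+1}}\Big\rfloor .$$
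If $p=0$, the claim follows from $\tau_\Gamma(G)\ge1/e$ once $C_\Delta$ is large. Otherwise it suffices to prove that $\tau_\Gamma(G)\ge ph$.

Suppose not. We repeat the coding in the proof of Theorem 3, now in the spectral norm. Each rotation is computed by a rule of gain at most $\Gamma$, made of $p$ pieces with $\int\|W\|\le h$. By (2), truncating a piece after order $r$ gives a matrix of norm at most 2, with error at most $\varepsilon_0$. Using $\varepsilon_0$-nets, the number of lists is
$$\mathcal N\le(5/\varepsilon_0)^{pP(r)}\le\varepsilon_0^{-n^2/50}.$$
By (6), two rotations with the same list satisfy
$$\|Q-Q'\|\le4p\Gamma^2\varepsilon_0\le\varepsilon_0^{1/2}/64 .$$
Lemma 6 with $k=0$ then gives $\mathcal N\ge\varepsilon_0^{-m^2/4}\ge\varepsilon_0^{-n^2/36}$, a contradiction.

(b) Constants here depend on $\Delta$ and $\lambda$. We use two facts about such graphs. First, there is $\beta>1$ such that every ball of radius $r$ has at least $\min(\beta^r,n/2)$ nodes. Second, every permutation is a product of $O(\log^2n)$ rounds of disjoint transpositions along edges [6]. Replacing each transposition by a quarter turn, we can compute a signed version of any permutation in time $O(\log^2n)$ with skew-symmetric weights.

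Let $r=\lfloor a\sqrt{\log\Gamma}\rfloor$, where $a$ is a small constant. For large $n$, we have $2\le\beta^r\le n/2$. Choose a maximal set of centers at mutual distances greater than $2r$. Assign each node to its nearest center, breaking ties by a fixed order of the centers.

Each resulting cell contains the ball of radius $r$ about its center, and a shortest path from each of its nodes to that center. It therefore induces a connected graph of diameter at most $4r$, with between $\beta^r$ and $\Delta^{2r+1}$ nodes. By Theorem 1, arbitrary rotations on the cells can be computed simultaneously in time $C_1r^2$.

Put $g=\lfloor\beta^r/2\rfloor$, and apply Lemma 4 with $q=\lceil n/g\rceil$ groups of size at most $g$. We can find at least $n/(4g)\ge q/8$ disjoint sets of $2g$ nodes, each contained in a cell. Each layer has at most $q$ rotations, so it splits into at most eight batches that fit into these sets.

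A batch is computed in three stages: route its supports into the sets, apply the conjugated rotations within the cells, and undo the routing. The total time is
$$O\big(q(\log^2n+r^2)\big)=O(n\beta^{-r}\log^2n)\le n\exp(-c\sqrt{\log\Gamma}),$$
where the last step uses $\Gamma\ge n$.

The transition matrix between any two stage boundaries is orthogonal. Within a stage, transition matrices have norm at most $e^{C_1r^2}$. So the gain is at most $e^{2C_1r^2}$, which is at most $\Gamma$ when $a$ is small. ∎

Thus, on a bounded-degree network, gain polynomial in $n$ forces worst-case time at least $n^{1-o(1)}$. Polylogarithmic time requires $\log\Gamma=\Omega(\log^2n)$, and this much gain suffices on expanders.

## VI. Examples

### A. Emulating a Dense Network

The first example in [1] asks a sparse network to reproduce $T=e^{-tL_d}$, where $L_d$ is the Laplacian of a denser network. Normalize $\|L_d\|=1$, so that both networks obey the same bound on their weights. Then $\|\log\sigma(T)\|_\infty=t$, and Theorem 1 gives
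$$t\le\tau(T)\le t+CD\log n .$$
Any connected network can therefore reproduce the state of the dense network at a prescribed time $t$ exactly, with a delay that does not grow with $t$.

### B. Swapping through a Bottleneck

The second example concerns swaps. Given disjoint pairs of nodes, let $T$ map $(x_i,x_j)$ to $(x_j,-x_i)$ on each pair. By (3), $T$ is a product of three unit shears. If $d_{\max}$ is the largest distance within a pair, then Lemmas 2 and 3 give
$$d_{\max}/e\le\tau(T)\le Cd_{\max}\log n,$$
regardless of how many pairs compete for the same edges.

For instance, let $G$ consist of two cliques, each with at least $k\ge n/3$ nodes, joined by a path of $u$ edges. Then $D=u+2$. Let $T$ swap $k$ nodes of the first clique with $k$ nodes of the second.

Skew-symmetric weights with $\|W\|\le1$ need time at least $k/2$ for this task. Indeed, take the $k$ columns of $\Phi(t,0)$ indexed by the chosen nodes of the first clique, and sum their squared entries over that clique. This sum must fall from $k$ to $0$. It changes only through the one edge leaving the clique, at rate at most 2.

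General weights need only time $O(u\log n)$. For a matching lower bound, let $f_i$ be the position of node $i$ along the path, equal to $0$ on the first clique and $u$ on the second. Put $F=\log(n/u)\,\mathrm{diag}(f)$. Conjugation by $e^F$ changes at most $2u$ entries of $W$, each by at most $(n/u)\|W\|$. Hence $\|e^FWe^{-F}\|_*\le3n\|W\|$. The matrix $e^FTe^{-F}$ has $k$ singular values equal to each of $(n/u)^{\pm u}$. Lemma 1 with $p=1$ yields
$$\tau(T)\ge\tfrac29\,u\log(n/u).$$
For fixed $\alpha>0$, the bound $D\log n$ in Theorem 1 is therefore the best possible function of $n$ and $D$, up to constants, throughout the range $3\le D\le n^{1-\alpha}$.

## VII. Conclusions

We have estimated the cost of computing linear transformations with local rules on connected, undirected networks. Beyond the cost of scaling by the singular values, the worst-case time is the diameter and the worst-case energy is $S(G)/t_f$, both up to polylogarithmic factors. Sparsity and bottlenecks contribute only logarithms, provided that the nodes may amplify their states. On expanders, the speed-up obtainable from gain $n\le\Gamma\le n^{\log n}$ is $\exp(\Theta(\sqrt{\log\Gamma}))$.

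We have not determined $\tau(G)$ and $\ell(G)$ up to constants for every graph, and our estimates for an individual $T$ carry a worst-case additive error. Both refinements remain open.
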